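# On the losses that retrieve Bayes predictions in imprecise problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Destercke showed that, on a finite ordinal scale with the $L_1$ loss, the labels that are maximal for a convex set of probabilities are those between the lower and the upper median. In other words, pairwise comparisons return exactly the Bayes predictions of the individual probabilities. We characterize all continuous losses with this property, on any compact metric label space. Every distribution with full support must have either one Bayes label or a sphere of them, bounding a finite-dimensional convex set of loss functions, and in the second case these labels must remain optimal as long as they remain tied. On finite spaces we treat all skew-symmetric comparison rules, including sign-preference, and show that the property forces the labels to form a tree. As consequences, we obtain necessary and sufficient conditions for the prediction to be an interval, and for it to be the median interval. This answers two questions raised by Destercke.

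**keywords:** imprecise probabilities, maximality, E-admissibility, median, ordinal classification, sign-preference

## 1 Introduction

A cautious classifier describes its uncertainty by a convex set $\mathscr P$ of probabilities and returns a set of labels. There are two usual ways to choose this set [2,3]. *Maximality* discards a label when a single competitor beats it under every probability of $\mathscr P$. *E-admissibility* keeps a label when it is optimal for at least one probability of $\mathscr P$. Maximality only needs pairwise comparisons, but it may keep labels that no probability of $\mathscr P$ recommends.

Destercke [1] proved that this does not occur for the $L_1$ loss on a finite ordinal scale: the maximal labels form the interval of possible medians. He obtained the analogous result for linear losses and quantiles, and recovered the median interval from sign-preference [4] with strict V-shaped symmetric losses. He then asked which losses return the median interval under each rule, and which losses always return an interval.

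Behind these results lies a more general question: for which losses do pairwise comparisons return exactly the optimal labels of the members of $\mathscr P$? We call such losses *exact*. The classical sufficient condition is that the available loss functions form a convex set, as they do when predictions are randomized [2,3]. Schervish *et al.* [5] showed that closedness of $\mathscr P$ matters even then. This condition never holds for a finite set of two or more distinct loss functions, so it does not explain the result of [1]. In game theory, Moulin [6] has a related sufficient condition for one-dimensional strategies. We know of no earlier condition that is both necessary and sufficient.

Our main result, in Section 3.1, is such a condition. It assumes no order on the labels, no finiteness and no particular form of the loss. In Section 3.2 we show that, on finite spaces, exact comparison rules are governed by trees. We return to ordinal scales in Sections 4 and 5, where we answer the two questions of [1]. Those two sections have known counterparts for a single probability, which we credit where they arise.

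## 2 Setting

The label space $\mathscr Y$ is a compact metric space with at least two points, for instance a finite set. A *loss* is a continuous function $\ell$ on $\mathscr Y^2$, where $\ell(a,y)$ is the cost of predicting $a$ when $y$ is true. As in [1], we require

$$\ell(y,y)=0<\ell(a,y)\qquad\text{for }a\neq y. \tag{1}$$

We write $\ell_a=\ell(a,\cdot)$. This is an element of the space $C(\mathscr Y)$ of continuous functions, equipped with the supremum norm.

### 2.1 Predictions from one probability

Let $\Delta$ be the set of Borel probabilities on $\mathscr Y$. It is compact for weak convergence. We write $p(f)$ for the expectation of $f$ and $\delta_y$ for the point mass at $y$. A probability has *full support* if it charges every non-empty open set.

Expected losses only depend on the compact set $L=\{\ell_a:a\in\mathscr Y\}$. Until the end of the proof of Proposition 1, we let $L$ be **any non-empty compact subset of $C(\mathscr Y)$**, so that predictions need not be labels. Its closed convex hull $K$ is compact, and we denote its diameter by $D$. Put

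$$B(p)=\arg\min_{f\in L}p(f),\qquad F(p)=\arg\min_{f\in K}p(f).$$

The elements of $B(p)=L\cap F(p)$ are the *Bayes predictions*. The set $F(p)$ is a closed face of $K$, so its extreme points lie in $L$ by Milman's theorem. By the Krein–Milman theorem, $F(p)$ is the closed convex hull of $B(p)$.

We call $L$ *admissible* if $f\in L$, $g\in K$ and $g\le f$ imply $g=f$. When $L$ comes from a loss, (1) gives $F(\delta_a)=\{\ell_a\}$. Hence $L$ is admissible, and the $\ell_a$ are distinct extreme points of $K$. We then identify $a$ with $\ell_a$.

### 2.2 Predictions from a set of probabilities

A *credal set* is a non-empty closed convex set $\mathscr P\subseteq\Delta$. We write $f>_{\mathscr P}g$ when

$$\underline{\mathbb E}(g-f)=\min_{p\in\mathscr P}p(g-f)>0.$$

The prediction $\hat Y(\mathscr P)$ is the set of elements of $L$ that are maximal for this order. It always contains the E-admissible set $B(\mathscr P)=\bigcup_{p\in\mathscr P}B(p)$. We say that $L$, or the loss, is *exact* if

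$$\hat Y(\mathscr P)=B(\mathscr P)\qquad\text{for every credal set }\mathscr P. \tag{2}$$

*Example 1* Take three labels, the 0/1 loss, and the segment $\mathscr P$ joining $(0.6,0.3,0.1)$ to $(0.1,0.3,0.6)$. The second label is never a mode, since one of the others has probability at least $0.35$. It is nevertheless maximal, since it beats each of them at one end of the segment. The 0/1 loss is therefore not exact.

We will use the minimax theorem in the following form [7]: a continuous function on a product of two compact convex sets, affine in each variable, has a saddle point.

## 3 Retrieving the Bayes predictions with probability sets

### 3.1 Maximality and arbitrary losses

We first collect three standard tools. The third combines the minimax argument for randomized decisions with the approximation idea of Arrow, Barankin and Blackwell [8].

**Lemma 1** *Let $\mathscr P$ be a credal set.*

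*(a) For each $v\in L$ there is $a\in\hat Y(\mathscr P)$ with $q(a)\le q(v)$ for all $q\in\mathscr P$.*

*(b) Let $g,h\in C(\mathscr Y)$. Suppose that $q(g)>0$ for some $q\in\mathscr P$, and that $q(h)\ge0$ for every such $q$. Then there is $\lambda\ge0$ with $q(h)\ge\lambda q(g)$ for all $q\in\mathscr P$.*

*(c) If $a\in L\setminus B(\mathscr P)$, there are $p\in\Delta$ with full support and $x\in F(p)$ such that $x>_{\mathscr P}a$.*

*Proof* (a) The elements of $L$ satisfying these inequalities form a non-empty compact set. Any minimizer over this set of one fixed $q\in\mathscr P$ is maximal.

(b) The convex set $\{(q(g),q(h)):q\in\mathscr P\}$ misses the open quadrant $\{(s,t):s>0,\ t<0\}$. Separation gives $\alpha,\beta\ge0$, not both zero, with $\beta q(h)\ge\alpha q(g)$ on $\mathscr P$. Since $q(g)$ is sometimes positive, $\beta>0$.

(c) For every $q\in\mathscr P$ we have $\min_{g\in K}q(g-a)<0$. The minimax theorem gives $g\in K$ with $g>_{\mathscr P}a$. Fix $p_0$ with full support and $\eta\in(0,1)$, and put $\mathscr Q=\eta p_0+(1-\eta)\Delta$. Let $(x,p)$ be a saddle point of $(f,q)\mapsto q(f-g)$ on $K\times\mathscr Q$, minimizing in $f$. Then $p$ has full support, $x\in F(p)$, and $q(x-g)\le p(x-g)\le0$ for all $q\in\mathscr Q$. Taking $q=\eta p_0+(1-\eta)\delta_y$ gives $x\le g+\eta D/(1-\eta)$. Thus $x>_{\mathscr P}a$ when $\eta$ is small. ∎

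We can now state the main result. Interiors and boundaries of finite-dimensional convex sets are taken relative to their affine hulls.

**Proposition 1** *An admissible compact set $L$ is exact if and only if, for every $p$ with full support, either $B(p)$ is convex or both of the following conditions hold:*

- *(S1) $F(p)$ is finite-dimensional and its boundary is contained in $B(p)$;*
- *(S2) every $q\in\Delta$ that gives the same expectation to all elements of $B(p)$ satisfies $B(p)\subseteq B(q)$.*

*Necessity holds without admissibility.*

*Proof* The first three parts prove necessity, and the fourth proves sufficiency. In the first three, $L$ is exact, $p$ has full support, and $B(p)$ is not convex. We put $F=F(p)$, so that $F\setminus L\neq\emptyset$.

**First part:** we show that for $x\in F\setminus L$ and $v\in B(p)$,

$$x+s(x-v)\in B(p)\qquad\text{for some }s>0. \tag{3}$$

Replacing $v$ by the point of $L\cap[v,x]$ closest to $x$, we may assume that $v$ is the only point of $L$ on this segment. Put $g=v-x$, so that $g\ne0$ and $p(g)=0$.

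Consider the credal set $\mathscr Q=\{q\in\Delta:2p-q\in\Delta\}$, which is symmetric about $p$. If $h\in C(\mathscr Y)$ has zero expectation throughout $\mathscr Q$, then $h=0$. Indeed, $p(h)=0$, so the measure with density $1+\theta h$ with respect to $p$ belongs to $\mathscr Q$ for small $\theta>0$. This gives $p(h^2)=0$, and $p$ has full support. In particular, by symmetry, $q_0(g)>0$ for some $q_0\in\mathscr Q$.

For $0<\varepsilon<q_0(g)/2$, let $\mathscr P_\varepsilon=\{q\in\mathscr Q:q(g)\ge\varepsilon\}$. Lemma 1(a) and exactness give $q_\varepsilon\in\mathscr P_\varepsilon$ and $a_\varepsilon\in B(q_\varepsilon)$ such that $q(v-a_\varepsilon)\ge0$ on $\mathscr P_\varepsilon$. By Lemma 1(b) we can write

$$v-a_\varepsilon=\lambda_\varepsilon(g-\varepsilon)+r_\varepsilon,\qquad \lambda_\varepsilon\ge0,\qquad q(r_\varepsilon)\ge0\ \text{ for all }q\in\mathscr Q.$$

Evaluation at $q_0$ gives $\lambda_\varepsilon\le2D/q_0(g)$. Since $v\in B(p)$, evaluation at $p$ gives $p(r_\varepsilon)\le\lambda_\varepsilon\varepsilon$. By the symmetry of $\mathscr Q$,

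$$0\le q(r_\varepsilon)\le2p(r_\varepsilon)\le2\lambda_\varepsilon\varepsilon\qquad\text{for all }q\in\mathscr Q. \tag{4}$$

As $a_\varepsilon$ is optimal for $q_\varepsilon$, we have $q_\varepsilon(a_\varepsilon)\le q_\varepsilon(x)$. Hence

$$q_\varepsilon(g)\le q_\varepsilon(v-a_\varepsilon)\le\lambda_\varepsilon\big(q_\varepsilon(g)+\varepsilon\big)\le2\lambda_\varepsilon\,q_\varepsilon(g),$$

and so $\lambda_\varepsilon\ge1/2$.

Along a sequence $\varepsilon\to0$, we have $a_\varepsilon\to a\in L$ and $\lambda_\varepsilon\to\lambda\ge1/2$. By (4), $v-a-\lambda g$ has zero expectation throughout $\mathscr Q$. Thus $a=v-\lambda g$, and $a\in B(p)$. Our choice of $v$ excludes $0<\lambda\le1$, so (3) holds with $s=\lambda-1$.

**Second part:** we prove (S1). Let $x\in F\setminus L$ and let $\rho>0$ be its distance to $L$. In (3) we must have $s\ge\rho/D$. By convexity,

$$x+\frac{\rho}{D}(x-v)\in F \tag{5}$$

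for all $v\in B(p)$, and hence for all $v$ in their closed convex hull $F$.

Take $v\in F\setminus\{x\}$, and let $z$ be the last point of $F$ on the half-line from $v$ through $x$. If $z$ were not in $L$, then (5) applied at $z$ would give a further point of $F$ on this half-line. Therefore $z\in L$ and $\|z-x\|\ge\rho$.

Let $V$ be the convex cone generated by $F-x$. We have just shown that $x-\rho u\in F$ for every unit vector $u\in V$. So $V$ is a linear space, and its closed ball of radius $\rho$ lies in the compact set $F-x\subseteq V$. By Riesz's theorem $V$ is finite-dimensional, and $x$ is interior to $F$. As $x\in F\setminus L$ was arbitrary, (S1) follows.

**Third part:** we prove (S2). Fix $x\in F\setminus L$. We first note that

$$q\text{ has full support and }x\in F(q)\quad\Longrightarrow\quad F(q)=F. \tag{6}$$

Indeed, by the second part, $x$ is interior to both sets. The functional $q$ attains its minimum over $F$ at the interior point $x$, so it is constant on $F$, and $F\subseteq F(q)$. The reverse inclusion is symmetric.

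Suppose that (S2) fails. Then some $p'\in\Delta$ is constant on $F$ and satisfies $p'(v)<p'(x)$ for some $v\in L$. For small $\eta>0$, the probability $p''=\eta p+(1-\eta)p'$ has the same two properties. The credal set $\mathscr Q=\eta p+(1-\eta)\Delta$ contains $p$ and $p''$, and all its members have full support. Define

$$N=\{a\in L:\ \text{there is }\mu\in[0,1]\text{ with }q(a-x)\le\mu\,q(v-x)\text{ for all }q\in\mathscr Q\}.$$

This set is compact and contains $v$. Choose $a\in N$ minimizing $p(a)$, with an associated $\mu$.

We claim that $\mu>0$. Otherwise $q(a-x)\le0$ on $\mathscr Q$, and optimality of $x$ gives $p(a-x)=0$. Taking $q=\eta p+(1-\eta)\delta_y$ then gives $a\le x$. Full support forces $a=x$, whereas $x\notin L$.

It follows that $p''(a-x)<0$. Since $p''$ is constant on $F$, we get $a\notin F$, that is, $p(a-x)>0$. Consider the credal set

$$\mathscr P=\{q\in\mathscr Q:q(a-x)\ge0\},$$

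which contains $p$. If $a\in B(q)$ for some $q\in\mathscr P$, then $x\in F(q)$, and (6) gives $a\in F$, which is false. By exactness there is therefore $b\in L$ with $b>_{\mathscr P}a$. In particular $p(b)<p(a)$.

Lemma 1(b), applied on $\mathscr Q$ to $a-x$ and $a-b$, gives $\lambda\ge0$ with

$$q(b-x)\le(1-\lambda)\,q(a-x)\qquad\text{for all }q\in\mathscr Q.$$

At $q=p$ the left side is non-negative, so $\lambda\le1$. Hence $b\in N$, with coefficient $(1-\lambda)\mu$. This contradicts the choice of $a$.

**Fourth part:** assume that $L$ is admissible and satisfies the stated condition. Let $\mathscr P$ be a credal set and $a\in L\setminus B(\mathscr P)$. We must find $z\in L$ with $z>_{\mathscr P}a$. Take $p$ and $x$ from Lemma 1(c). If $x\in L$ we are done. Otherwise $B(p)$ is not convex, so (S1) and (S2) hold, and $x$ is interior to $F=F(p)$. Write the affine hull of $F$ as $x+V$, and let $C_+$ be the cone of non-negative continuous functions.

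The convex cone $V+C_+$ is closed. To see this, let $u_k+h_k$ converge, with $u_k\in V$ and $h_k\ge0$. If $(u_k)$ were unbounded, a subsequence of $u_k/\|u_k\|$ would converge to a non-zero $u\in V$ with $u\le0$. This is impossible, as $p(u)=0$ and $p$ has full support. So $(u_k)$ has a convergent subsequence, which proves closedness.

Suppose that $a-x\notin V+C_+$. The Hahn–Banach and Riesz representation theorems then give a probability $q$ that vanishes on $V$ and has $q(a-x)<0$. This contradicts (S2). Hence some $a'\in x+V$ satisfies $a'\le a$. There are two cases.

- If $a'\notin F$, the segment from $a'$ to $x$ meets the boundary of $F$ at a point $z=(1-\lambda)a'+\lambda x$ with $0<\lambda<1$.
- If $a'\in F$, admissibility gives $a'=a$. The half-line from $a$ through $x$ then meets the boundary at a point $z=a+\lambda(x-a)$ with $\lambda>1$.

In both cases $z\in L$ by (S1), and $z\le a+\lambda(x-a)$ with $\lambda>0$. Since $x>_{\mathscr P}a$, we conclude that $z>_{\mathscr P}a$. ∎

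For label prediction, admissibility is automatic and the criterion becomes simpler.

**Corollary 1** *Let $\ell$ be a loss.*

*(a) It is exact if and only if, for every $p$ with full support, either the Bayes label is unique, or $F(p)$ is finite-dimensional with boundary $B(p)$ and (S2) holds. In the second case the Bayes labels form a topological sphere.*

*(b) If $\mathscr Y$ is finite, it is exact if and only if no probability with full support has more than two Bayes labels.*

*Proof* (a) All elements of $L$ are extreme in $K$. So $B(p)$ is convex only when it is a singleton, and otherwise it contains no interior point of $F(p)$. Moreover $a\mapsto\ell_a$ is a homeomorphism onto $L$.

(b) A finite sphere has two points, which gives necessity. Conversely, let $p$ have full support and $B(p)=\{a,b\}$. Only (S2) needs checking. Let $H$ be the convex set of probabilities $q$ with full support and $q(\ell_a)=q(\ell_b)$. The subset of $H$ on which $a$ and $b$ are optimal is non-empty and closed in $H$. By hypothesis it is also the subset on which all other labels are strictly worse, so it is open in $H$. It is therefore all of $H$. Finally, any $q\in\Delta$ with $q(\ell_a)=q(\ell_b)$ is a limit of points $\eta p+(1-\eta)q\in H$. ∎

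A distribution with full support on a finite scale has at most two medians, and at most two quantiles of a given level. Part (b) thus accounts for the exactness of the $L_1$ and linear losses in [1]. The next examples lie outside that setting.

*Example 2* Let $\mathscr Y$ be the unit sphere of $\mathbb R^d$, $d\ge2$, with the cosine loss $\ell(a,y)=1-\langle a,y\rangle$. If the mean of $p$ is non-zero, the Bayes label is unique. If it is zero, all labels are optimal, their loss functions bound a $d$-dimensional ball, and (S2) is immediate. This loss is exact, so spheres of every dimension occur in Corollary 1.

Exactness is lost if the circle is replaced by $m\ge3$ equally spaced directions, since the uniform distribution then has $m$ Bayes labels. It is also lost on the whole circle if the loss is arc length. The uniform distribution again makes all labels optimal, but their loss functions span an infinite-dimensional space, as the positions of their corners show.

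*Example 3* Consider two criteria, with $\ell(a,y)=|a_1-y_1|+|a_2-y_2|$. On $[0,1]^2$ this loss is exact, because full support makes both medians unique. On $\{0,1\}\times[0,1]$ full support leaves at most two Bayes labels, so (S1) holds. Under the uniform distribution they are $(0,\frac12)$ and $(1,\frac12)$. Moving the median of the second coordinate keeps them tied but makes them suboptimal. So (S2) fails, and finiteness is needed in Corollary 1(b).

### 3.2 Finite label spaces and arbitrary comparison rules

Sign-preference does not compare expected losses, so Proposition 1 does not apply to it. To cover both rules, we use skew-symmetric comparisons, as in regret theory [9]. A *comparison rule* is a continuous function $(a,b,y)\mapsto\varphi_{ab}(y)$ on $\mathscr Y^3$ such that

$$\varphi_{ab}=-\varphi_{ba},\qquad\varphi_{ab}(a)>0\quad\text{for }a\ne b.$$

Label $a$ beats $b$ when $\underline{\mathbb E}(\varphi_{ab})>0$, and $\hat Y(\mathscr P)$ is the set of unbeaten labels. Maximality is the case $\varphi_{ab}=\ell_b-\ell_a$. On a finite space, sign-preference is the case $\varphi_{ab}=\operatorname{sign}(\ell_b-\ell_a)$.

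We extend our notation by putting $B(p)=\hat Y(\{p\})$, so that $B(\delta_y)=\{y\}$. A rule is *exact* if (2) holds and its predictions are never empty. For $b\neq a$, let

$$U_{ba}=\{p\in\Delta:p(\varphi_{ba})>0\}$$

be the set of probabilities under which $b$ beats $a$.

**Proposition 2** *A comparison rule on a finite space $\mathscr Y$ is exact if and only if there is a tree with vertex set $\mathscr Y$ such that, for every label $a$:*

- *(T1) the sets $U_{ba}$, where $b$ ranges over the neighbours of $a$, are pairwise disjoint;*
- *(T2) $U_{ca}\subseteq U_{ba}$ whenever $c\ne a$ and $b$ is the neighbour of $a$ on the path to $c$.*

*In that case a label is predicted exactly when none of its neighbours beats it.*

*Proof* We prove sufficiency first. For necessity, we study the sets $U_{ba}$ for fixed $a$, build a graph from them, and show that it is a tree. Let $m=|\mathscr Y|$.

**First part:** assume (T1) and (T2). If $a\notin B(\mathscr P)$, then $\mathscr P$ is covered by the disjoint open sets $U_{ba}$, with $b$ a neighbour of $a$. Being connected, it lies in one of them, and this neighbour beats $a$. For a single $p$, each of the $m-1$ edges eliminates at most one label, so $B(p)\ne\emptyset$.

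**Second part:** assume exactness and fix $a$. Call $U_{ba}$ *largest* if it is not strictly contained in any $U_{ca}$. We claim that if $U_{ba}$ is largest, then every $U_{ca}$ is contained in it or disjoint from it.

For $t>0$, let $U^t=\{p:p(\varphi_{ba}+t\varphi_{ca})>0\}$. This is a subset of $U_{ba}\cup U_{ca}$, and it is an increasing union of compact convex sets. By exactness, each of those sets lies in a single $U_{da}$. As there are finitely many labels, so does $U^t$. The same $d$ serves along some sequence $t\to0$. Each point of $U_{ba}$ belongs to $U^t$ for small $t$, so $U_{ba}\subseteq U_{da}$, and these two sets are equal.

Thus $U^t\subseteq U_{ba}$ for some $t>0$. Since $\varphi_{ba}(a)<0$, Lemma 1(b) applies on $\Delta$ to $-\varphi_{ba}$ and $-\varphi_{ba}-t\varphi_{ca}$. It gives $\varphi_{ca}\le\kappa\varphi_{ba}$ for some real $\kappa$. If $\kappa\ge0$, then $U_{ca}\subseteq U_{ba}$. If $\kappa<0$, the two sets are disjoint.

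**Third part:** put $C_a=\{p:a\in B(p)\}$ and $H_{ab}=\{p\in\Delta:p(\varphi_{ab})=0\}$. The closed sets $C_a$ cover $\Delta$, and $C_a\cap C_b\subseteq H_{ab}$. For $a\neq b$ the function $\varphi_{ab}$ takes both signs. So $H_{ab}$ is the boundary of $U_{ba}$ in $\Delta$, and it spans the hyperplane of $\mathbb R^m$ orthogonal to $\varphi_{ab}$. Join $a$ and $b$ by an edge when $C_a\cap C_b$ spans this hyperplane. We establish three facts.

*(i) If $U_{ba}$ is largest, then $H_{ab}\subseteq C_a$, and $U_{ba}=U_{ca}$ for some neighbour $c$ of $a$.* By the second part, no open set $U_{da}$ meets the boundary of $U_{ba}$. This gives the inclusion. The closed sets $C_c$ with $c\ne a$ cover $U_{ba}$, and hence $H_{ab}$. A convex set cannot be covered by finitely many proper subspaces of its span, so some $H_{ab}\cap C_c$ spans the hyperplane. Then $c$ is a neighbour of $a$, and $\varphi_{ca}$ is a multiple of $\varphi_{ba}$. Evaluation at $a$ shows that the factor is positive.

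*(ii) If $b$ is a neighbour of $a$, then $U_{ba}$ is largest.* Suppose that $U_{ba}\subseteq U_{ca}$. Then $p(\varphi_{ca})\ge0$ on $H_{ab}$, while $p(\varphi_{ca})\le0$ on $C_a$. So this expectation vanishes on $C_a\cap C_b$, and again $\varphi_{ca}$ is a positive multiple of $\varphi_{ba}$.

By (i) and (ii), every edge satisfies $H_{ab}=C_a\cap C_b$. Since each $B(\delta_y)$ is a singleton, $\varphi_{ab}$ then has no zero.

*(iii) Distinct neighbours $b,c$ of $a$ have $U_{ba}\ne U_{ca}$.* Otherwise $H_{ab}=H_{ac}\subseteq C_b\cap C_c$, so $\varphi_{bc}$ is a multiple of $\varphi_{ba}$. But $\varphi_{bc}$ has opposite signs at $b$ and $c$, whereas $\varphi_{ba}$ is positive at both.

Facts (ii) and (iii), together with the second part, give (T1).

**Fourth part:** fix $y$, and direct each edge from $a$ to $b$ when $\varphi_{ba}(y)>0$. Every edge receives a direction, and no edge leaves $y$. If $a\ne y$, then $\delta_y\in U_{ya}$, so by (i) and (T1) exactly one edge leaves $a$.

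A connected component with $k$ vertices thus has $k-1$ edges if it contains $y$, and $k$ edges otherwise. The graph does not depend on $y$, so it has only one component and is a tree. All its edges point towards $y$.

Finally, by (i), $U_{ca}\subseteq U_{ba}$ for some neighbour $b$ of $a$. Since $\delta_c\in U_{ba}$, the edge from $a$ to $b$ points towards $c$. This is (T2). ∎

An exact rule therefore needs at most $2(m-1)$ lower expectations once its tree is known. For the two rules of [1], the conditions can be read directly on the loss.

**Corollary 2** *Let $\ell$ be a loss on a finite space, and let $T$ be a tree on that space.*

*(a) Maximality satisfies (T1) and (T2) on $T$ if and only if, whenever $b\ne c$ are neighbours of $a$,*

$$\ell_a\le\theta\ell_b+(1-\theta)\ell_c\qquad\text{for some }\theta\in(0,1). \tag{7}$$

*(b) Sign-preference satisfies them if and only if each $\ell(\cdot,y)$ increases strictly along every path of $T$ starting at $y$.*

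*(c) If $\ell$ is a distance, maximality is exact if and only if $\ell$ is the path distance of some tree on $\mathscr Y$ with positive edge lengths.*

*Proof* (a) Disjointness of $U_{ba}$ and $U_{ca}$ means that $p(\ell_a)\le\max\{p(\ell_b),p(\ell_c)\}$ for all $p$. By the minimax theorem, this is (7) with $\theta\in[0,1]$. Evaluation at $b$ and $c$ excludes the endpoints. Under (7), once the expected loss fails to decrease along a path, it never decreases later on that path. This gives (T2).

(b) Necessity is (T2) applied to $\delta_y\in U_{ya}$. Conversely, let $b$ be a neighbour of $a$, and let $T_b$ be the component of $T\setminus\{a\}$ containing $b$. Then $\varphi_{ba}$ equals $1$ on $T_b$ and $-1$ elsewhere. So $U_{ba}=\{p:p(T_b)>1/2\}$, which gives (T1). For $c\in T_b$ we have $\varphi_{ca}=-1$ outside $T_b$. Hence $\varphi_{ca}\le\varphi_{ba}$, which gives (T2).

(c) Under (7), the expected loss at any vertex of a path is at most the larger of its values at the two ends. Apply this to $(\delta_x+\delta_y)/2$ and a vertex $z$ on the path from $x$ to $y$. We get $\ell(z,x)+\ell(z,y)\le\ell(x,y)$, and the triangle inequality gives equality. So $\ell$ is additive along paths.

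Conversely, for a path distance, the functions $(\ell_b-\ell_a)/\ell(a,b)$ and $(\ell_c-\ell_a)/\ell(a,c)$ take values $\pm1$ and are never both negative. Their sum is non-negative, which gives (7). ∎

The condition in (b) is single-peakedness on a tree. Demange [10], extending Black [11], showed that it guarantees a majority winner. Here the tree is not assumed in advance: it is forced by exactness.

## 4 Ordinal problems: predictions without gaps

Now let $\mathscr Y$ be a compact subset of $\mathbb R$, which covers finite and continuous scales. An *interval* is a set $\mathscr Y\cap[u,w]$. A rule is *gap-free* if $\hat Y(\mathscr P)$ is a non-empty interval for every credal set.

For a single probability, related results concern order-sensitive scores [12,13,14] and quasi-concave decision problems [15]. The second part of the next proof adapts the mixing argument used for order-sensitivity.

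**Proposition 3** *A comparison rule is gap-free if and only if $B(p)$ is a non-empty interval for every $p\in\Delta$. It is then exact, and*

$$\hat Y(\mathscr P)=\mathscr Y\cap[\min B(\mathscr P),\max B(\mathscr P)]. \tag{8}$$

*On a finite scale $y_1<\dots<y_m$, a rule is gap-free if and only if it satisfies (T1) and (T2) on the path $y_1,\dots,y_m$.*

*Proof* Necessity in the first statement is clear. In the first two parts, assume that each $B(p)$ is a non-empty interval. The set $\{(p,a):a\in B(p)\}$ is compact, so $B(\mathscr P)$ has a least element $u$ and a greatest element $w$.

**First part:** let $b\in\mathscr Y\cap[u,w]$. Consider the $p\in\mathscr P$ for which $B(p)$ has an element $\le b$, and those for which it has an element $\ge b$. These two sets are closed and non-empty, and they cover the connected set $\mathscr P$. At a common point, $b\in B(p)$. Thus $B(\mathscr P)=\mathscr Y\cap[u,w]$.

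**Second part:** let $a<u$ be a label. Choose a label $b$ strictly between $a$ and $u$ if there is one, and put $b=u$ otherwise. Fix $p\in\mathscr P$ and let $r_s=(1-s)\delta_a+sp$. We claim that $b\in B(r_s)$ for some $s\in[0,1)$.

If $b<u$, this follows from the first part applied to the segment, since $b\notin B(p)$. If $b=u$, consider the $s$ for which $B(r_s)$ has an element $\le a$, and those for which it has an element $\ge u$. These closed non-empty sets cover $[0,1]$. At a common point, $B(r_s)$ contains both $a$ and $u$, and $s<1$ because $a\notin B(p)$.

The claim gives $0\le(1-s)\varphi_{ba}(a)+s\,p(\varphi_{ba})$. The first term is negative, so $p(\varphi_{ba})>0$. As $b$ does not depend on $p$, it beats $a$. Labels above $w$ are handled symmetrically, which proves (8).

**Third part:** let the scale be finite. A gap-free rule is exact, so we may use the tree constructed in Proposition 2. If an edge joined $a$ and $b$ with a label $c$ between them, then $C_a\cap C_b\subseteq C_c$, and $a,b,c$ would form a triangle. Hence the tree is the stated path.

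Conversely, assume (T1) and (T2) on the path, and denote labels by their indices. For $1<i<m$, the open set $U_{i+1,i}$ misses $U_{i-1,i}$, and therefore misses its closure. This means that $U_{i+1,i}\subseteq U_{i,i-1}$. So if a label is beaten under $p$ by its upper neighbour, so is every lower label. The symmetric statement also holds. Hence $B(p)$ is an interval, and it is non-empty by Proposition 2. ∎

**Corollary 3** *On a finite scale, maximality is gap-free if and only if there are numbers $t_1<\dots<t_m$ such that, for every $y$, the map $t_i\mapsto\ell(y_i,y)$ is convex.*

*Proof* By Proposition 3 and Corollary 2(a), the rule is gap-free exactly when $\ell_{y_i}\le\theta_i\ell_{y_{i-1}}+(1-\theta_i)\ell_{y_{i+1}}$ for $1<i<m$, with $\theta_i\in(0,1)$. Given the $\theta_i$, put $t_1=0$ and $t_2=1$, and solve $t_i=\theta_it_{i-1}+(1-\theta_i)t_{i+1}$ recursively. The sequence is increasing, and the inequalities express convexity. Conversely, the same equations define the $\theta_i$ from the $t_i$. ∎

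What matters is thus convexity after a re-spacing of the labels. For a single probability, the link between ordered Bayes regions and one-dimensional convex losses is due to Finocchiaro, Frongillo and Waggoner [16], building on [13].

## 5 From intervals to medians and quantiles

For $0<\tau<1$, a label $a$ is a *$\tau$-quantile* of $p$ if $p(\{y\le a\})\ge\tau$ and $p(\{y\ge a\})\ge1-\tau$. The *$\tau$-quantile interval* of $\mathscr P$ runs from the least to the greatest $\tau$-quantile of its members.

For a continuous strictly increasing $t:\mathscr Y\to\mathbb R$, consider the loss

$$\ell(a,y)=\begin{cases}(1-\tau)\,(t(a)-t(y))&\text{if }a\ge y,\\ \tau\,(t(y)-t(a))&\text{if }a\le y.\end{cases} \tag{9}$$

It is classical that its Bayes labels are exactly the $\tau$-quantiles. For single probabilities on the real line, this form is also known to be necessary [17,18]. We give a direct argument for necessity that is valid on any compact scale.

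**Proposition 4** *(a) On a compact scale, maximality returns the $\tau$-quantile interval of every credal set if and only if the loss has the form (9). In particular, it always returns the median interval if and only if $\ell(a,y)=|t(a)-t(y)|$ for some continuous strictly increasing $t$.*

*(b) On a finite scale, the following are equivalent for sign-preference: it is gap-free; it always returns the median interval; each $\ell(a,y)$ increases strictly as $a$ moves away from $y$ on either side.*

*Proof* (a) Sufficiency follows from Proposition 3. For necessity, take labels $x<z$ and $p=\tau\delta_x+(1-\tau)\delta_z$. Every label $a$ in $[x,z]$ is a $\tau$-quantile. So $\tau\ell(a,x)+(1-\tau)\ell(a,z)$ is constant over these labels. Comparing $a=x$ with $a=z$ allows us to define

$$d(x,z)=\frac{\ell(x,z)}{\tau}=\frac{\ell(z,x)}{1-\tau}>0,\qquad d(x,x)=0.$$

The same constancy now reads $d(x,a)+d(a,z)=d(x,z)$. Hence $t(a)=d(\min\mathscr Y,a)$ is continuous and strictly increasing, and (9) holds.

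(b) The first and third statements are equivalent by Proposition 3 and Corollary 2(b). When they hold, $B(p)$ consists of the labels with mass at most $1/2$ strictly on each side, that is, of the medians. Equation (8) then gives the second statement, which clearly implies the first. ∎

Propositions 1 and 3 of [1] are the sufficiency part of (a) for $t(y_i)=i$. Proposition 2 of [1] is the sufficiency part of (b) for losses depending only on $|i-j|$.

*Example 4* Take three labels and $t=(0,2,3)$. The loss $|t(a)-t(y)|$ has matrix

$$\begin{pmatrix}0&2&3\\2&0&1\\3&1&0\end{pmatrix}.$$

Its first row and first column are strictly concave in the rank, and its second row is not symmetric about the middle label. Yet both rules return the median interval of every credal set. Convexity and symmetry in the ranks, suggested in [1] as necessary conditions, are therefore not needed. On the other hand, if the loss depends only on $|i-j|$, part (a) forces equal spacings. Among such losses, only the positive multiples of $L_1$ return the median interval under maximality, as [1] anticipated.

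## 6 Conclusions and perspectives

We have determined when pairwise comparisons under a credal set return exactly the optimal predictions of its members:

- for expected losses on compact spaces, this depends only on the ties that occur under distributions with full support, through conditions (S1) and (S2);
- on finite spaces, every exact comparison rule is carried by a tree, and only neighbouring labels need to be compared;
- on finite ordinal scales, maximality has no gaps exactly for the losses that are convex after re-spacing, and it returns the median interval exactly for the $L_1$ losses of re-spaced scales. Sign-preference does so exactly for the losses that are strictly V-shaped in the prediction.

Our results assume compactness and continuity, so they cover neither unbounded losses nor sign-preference on a continuum. When predictions are not labels, sufficiency in Proposition 1 also assumes admissibility. Removing these assumptions is a natural next step.

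## References

1. S. Destercke, "On the median in imprecise ordinal problems," *Annals of Operations Research*, 2017.
2. P. Walley, *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991, Section 3.9.
3. M. Troffaes, "Decision making under uncertainty using imprecise probabilities," *Int. J. of Approximate Reasoning*, vol. 45, pp. 17–29, 2007.
4. I. Couso, S. Moral, and L. Sánchez, "The behavioral meaning of the median," *Information Sciences*, vol. 294, pp. 127–138, 2015.
5. M. J. Schervish, T. Seidenfeld, J. B. Kadane, and I. Levi, "Extensions of expected utility theory and some limitations of pairwise comparisons," in *Proceedings of ISIPTA*, 2003.
6. H. Moulin, "Dominance solvability and Cournot stability," *Mathematical Social Sciences*, vol. 7, pp. 83–102, 1984.
7. M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, pp. 171–176, 1958.
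8. K. J. Arrow, E. W. Barankin, and D. Blackwell, "Admissible points of convex sets," in *Contributions to the Theory of Games II*. Princeton University Press, 1953.
9. G. Loomes and R. Sugden, "Regret theory: an alternative theory of rational choice under uncertainty," *The Economic Journal*, vol. 92, pp. 805–824, 1982.
10. G. Demange, "Single-peaked orders on a tree," *Mathematical Social Sciences*, vol. 3, pp. 389–396, 1982.
11. D. Black, "On the rationale of group decision-making," *Journal of Political Economy*, vol. 56, pp. 23–34, 1948.
12. R. F. Nau, "Should scoring rules be 'effective'?" *Management Science*, vol. 31, pp. 527–535, 1985.
13. N. S. Lambert, "Elicitation and evaluation of statistical forecasts," working paper, 2013.
14. T. Fissler and J. F. Ziegel, "Order-sensitivity and equivariance of scoring functions," arXiv:1711.09628.
15. K. Chen, "Quasi-concavity, convexity of optimal actions, and the local single-crossing property," preprint (cited from memory; not used in the proofs).
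16. J. Finocchiaro, R. Frongillo, and B. Waggoner, "Embedding dimension of polyhedral losses," in *Proceedings of COLT*, 2020.
17. W. Thomson, "Eliciting production possibilities from a well-informed manager," *Journal of Economic Theory*, vol. 20, pp. 360–380, 1979.
18. T. Gneiting, "Quantiles as optimal point forecasts," *International Journal of Forecasting*, vol. 27, pp. 197–207, 2011.
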